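\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opt}{\mathrm{opt}}

\title{Learnability and Optimal Sample Overhead for\\
Class Incremental Learning with Exponentially Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{class incremental learning} (CIL), tasks with disjoint classes arrive one at a
time, and one classifier must serve them all without being told the task. Kim, Xiao,
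Konishi and Liu (2023) showed that realizable CIL is learnable if out-of-distribution
(OOD) detection is learnable for each task. For $T$ equally weighted tasks, their
reduction turns a per-task error $\epsilon$ into a CIL error $T\epsilon$. We remove both
realizability and the factor $T$. If the admissible OOD distributions are closed under
conditioning, and the hypothesis space contains the task models and their cascades, a
vote over $O(1+\log T/\log(1/\epsilon))$ runs of the same OOD learner has excess risk at
most $3\epsilon$. This sample overhead is optimal, even for algorithms that keep all the
data. Neither closure property can be dropped. Without the first, the loss is linear in
$T$, and we find the exact worst-case multiplier for arbitrary task weights. Without the
second, the dependence on $T$ stays logarithmic, but many tasks cost a further factor
$1/\epsilon$ in samples, up to logarithms.
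\end{abstract}

\section{Introduction}\label{sec:intro}

A continual learner is meant to keep acquiring tasks over a long lifetime. A guarantee
for it should therefore survive a large number of tasks. This paper determines how that
number affects the reduction between the following two problems.

\begin{definition}[Class Incremental Learning (CIL)]
Tasks $1,\dots,T$ have disjoint finite label sets $Y_1,\dots,Y_T$, and their training
sets arrive in order. After task $k$, the learner must label a test point from any of the
first $k$ tasks without knowing its task. In the \emph{open world}, it must also answer
$\bot$ on points that belong to none of them.
\end{definition}

\begin{definition}[Out-of-Distribution (OOD) Detection]
A \emph{head} for task $t$ is a map $h_t:\cX\to Y_t\cup\{\bot\}$. It \emph{accepts} $x$
if $h_t(x)\ne\bot$. OOD detection asks for a head that labels the points of task $t$
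correctly and rejects points from elsewhere.
\end{definition}

Kim, Xiao, Konishi and Liu \cite[Theorem 3.7]{kim2023} combine the heads in a
\emph{cascade}, in which the first head that accepts supplies the label. Assuming that
the hypothesis space attains risk zero, they bound the CIL risk by the per-task error
times
\begin{equation}\label{eq:old}
\kappa_0(\pi)=\max_{k\le T}\sum_{t=1}^k\frac{\pi_t+\dots+\pi_T}{\pi_1+\dots+\pi_k},
\end{equation}
where $\pi$ is the vector of task weights. For equal weights, $\kappa_0=T$. If $n$
samples give per-task error $n^{-1/2}$, the bound is vacuous after $\sqrt n$ tasks.

Our improvement rests on two properties. \textbf{[a]} An OOD learner is
\emph{hereditary} if its guarantee persists when the OOD distribution is conditioned on
an event. This is automatic when the admissible OOD distributions are specified by where
their support may lie. \textbf{[b]} It is \emph{saturated} if the hypothesis space
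attains the Bayes risk of each task, or if that space contains the heads and is closed
under cascades. Realizability implies the first alternative. Closure under cascades is
the kind of property for which \cite{kim2023} takes the hypothesis space to be a ring.
We make two contributions.

\medskip\noindent
(1). We prove \textbf{learnability of CIL with exponentially many tasks}, without
realizability. Under [a] and [b], a vote over logarithmically many runs replaces the
multiplier \eqref{eq:old} by $3$. Under [a] alone, the excess risk with $n$ samples per
task still tends to zero whenever $\ln T=o(n)$.

\medskip\noindent
(2). We prove \textbf{matching lower bounds}, which hold even against joint training on
all tasks. They also give the price of dropping [a] or [b]. Table~\ref{tab:results}
summarizes the outcome.

\begin{table}[h]
\centering
\caption{Worst-case samples per task for CIL excess risk $\delta$, when one task needs
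$\epsilon^{-\beta}$ samples for error $\epsilon$. In each row, \cite{kim2023} gives
$O((T/\delta)^\beta)$ for realizable problems with equal weights.}
\label{tab:results}
\medskip
\begin{tabular}{ll}
\toprule
OOD learner & Samples per task (Theorem~\ref{thm:minimax})\\
\midrule
arbitrary & $\Theta(\delta^{-\beta}\,T^\beta)$\\
hereditary & $\delta^{-\beta}\min\{T^\beta,1/\delta\}$, up to factors of $\ln T$\\
hereditary and saturated & $\Theta\big(\delta^{-\beta}(1+\ln T/\ln(1/\delta))\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

Among \textbf{theoretical studies of CIL}, the closest is \cite{kim2023}, from which we
take the problem and the cascade. Its Corollary 3.8 uses replay to make the classifier
independent of the task order, but the multiplier for equal weights is still $T$. The
papers \cite{kim2022,kimopen} relate the cross-entropy of a trained CIL model to
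within-task prediction and OOD detection, and do not address sample complexity. Khademi
Nori and Kim \cite{nori2024} study task confusion for discriminative and generative
models. Khademi Nori and Wang \cite{nori2026} bound it through a margin for Gaussian
features. We know of no earlier reduction from general OOD learners to CIL with
logarithmic overhead, and of no matching lower bound.

In the \textbf{theory of OOD detection}, Fang et al.\ \cite{fang2022} and Garov and
Chaudhuri \cite{garov2025} ask when a single task is learnable. Their separate-support
and far-support conditions are preserved when the OOD distribution is conditioned, so
uniform learners for those settings are hereditary. Some problems admit learners with no
false acceptances at all \cite{natarajan1987,garov2025}, and then no factor $T$ arises.
Our lower bounds show that hereditary learnability does not always provide such a learner
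at the same rate. Pointwise control of false acceptance also appears in the exterior
separability conditions of Ben-David et al.\ \cite{bendavid2026}.

Several of our \textbf{tools} are classical. An error factor linear in the number of
classes is familiar from one-against-all reductions \cite{blz2005}. Amplification by
voting, and the S-shape of its response curve, go back to Moore and Shannon
\cite{moore1956}. Votes over disjoint subsamples are analyzed through pointwise error
probabilities in, for example, \cite{adenali2024}. Our lower bounds use the usual
second-moment estimate for a planted mixture and a Neyman--Pearson change of measure. The
new parts are the control of excess risk under voting and the hard problems.

In \textbf{empirical work}, ROW \cite{kim2023} and TPL \cite{lin2024} build CIL systems
from task-wise models and OOD scores. Parameter isolation, as in HAT \cite{serra2018},
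keeps old heads intact. Following \cite{kim2023}, we assume that a trained head is not
damaged by later training.

\section{Learnability of CIL with Many Tasks}\label{sec:learn}

The factor $T$ arises because every head has a chance to accept a point of another task.
Each head thus needs a false acceptance rate of order $1/T$, while its error on its own
task need not shrink with $T$. A vote can produce this asymmetry if two things hold. The
false acceptances of independent runs must not always fall on the same points, and the
vote must not discard too many correct predictions. Heredity gives the first, and
saturation gives the second.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab:notation}
\medskip
\begin{tabular}{ll}
\toprule
$D_t$, $D_0$ & distribution of task $t$, and of data outside all tasks\\
$\R_s(h)$, $\opt_t$ & zero-one risk on $D_s$, and $\inf_{h\in\cH}\R_t(h)$\\
$w$, $\cE_w(h)$ & test weights, and excess risk under them\\
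$\epsilon_m$ & error of the OOD learner with $m$ samples per task\\
$n$ & samples per task used by the CIL algorithm\\
$L$, $r$ & number of runs, and number of votes needed to accept\\
\bottomrule
\end{tabular}
\end{table}

An \emph{instance} is a tuple $(D_0,\dots,D_T)$, where $D_t$ is a distribution on
$\cX\times Y_t$ for $t\ge1$, and $D_0$ is a distribution on $\cX\times\{\bot\}$. No
training data come from $D_0$. A \emph{problem} consists of a set of instances and a
space $\cH$ of maps $\cX\to Y_1\cup\dots\cup Y_T\cup\{\bot\}$. Algorithms know the
problem but not the instance. They may be randomized, and their predictions are jointly
measurable in the data, the randomness and the test point.

Let $\R_s(h)=D_s\{h(x)\ne y\}$ and $\opt_t=\inf_{h\in\cH}\R_t(h)$. At stage $k$, a
probability vector $w=(w_0,\dots,w_k)$ defines
\[
\R_w(h)=\sum_{s=0}^k w_s\R_s(h),\qquad
\cE_w(h)=\R_w(h)-\inf_{h'\in\cH}\R_w(h').
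\]
The \emph{closed world} is the case $w_0=0$. The test distribution of \cite{kim2023},
with OOD proportions $\alpha_t$, has $w_t=(1-\alpha_t)\pi_t/(\pi_1+\dots+\pi_k)$, and its
OOD components are merged into $D_0$. The cascade $h\triangleright h'$ equals $h$ where
$h$ accepts, and $h'$ elsewhere. Table~\ref{tab:notation} collects the notation.

\begin{definition}[Task-Wise OOD Learnability]\label{def:ood}
An \emph{OOD learner} $\A$ with rate $\epsilon_m\to0$ receives $m$ independent samples
from each task in turn. It outputs a head $h_t$ after task $t$, and may carry a state
from one task to the next. For every instance, $m\ge1$, $t\ge1$ and
$s\in\{0,\dots,T\}\setminus\{t\}$, it satisfies
\begin{equation}\label{eq:ood}
\E\,\R_t(h_t)\le\opt_t+\epsilon_m,\qquad
\E\,D_s\{h_t(x)\ne\bot\}\le\epsilon_m .
\end{equation}
The learner is \emph{proper} if its heads lie in $\cH$.
\end{definition}

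The hypothesis in \cite[Definition 3.6]{kim2023} bounds the excess risk on
$(1-\alpha)D_t+\alpha O$ for all $\alpha\in[0,1)$, with other tasks allowed as the OOD
distribution $O$. Taking $\alpha=0$ and $\alpha\to1$ gives \eqref{eq:ood}, provided that
$\cH$ has infimal risk zero on $O$ alone. This holds under realizability, and also
whenever $\cH$ contains the constant $\bot$. Conversely, \eqref{eq:ood} bounds the excess
risk for every $\alpha$, because the infimal risk is at least $(1-\alpha)\opt_t$. We
count samples per task, whereas \cite{kim2023} counts them in total. Our risk bounds use
only the guarantees on the heads and the independence of runs, so they apply under either
convention.

\begin{definition}[Open-World CIL Learnability]\label{def:cil}
An algorithm \emph{$\delta$-learns} a problem with $n$ samples per task if, for every
instance, stage $k\le T$ and weight vector $w$, its classifier $\hat h_k$ after task $k$
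satisfies $\E\,\cE_w(\hat h_k)\le\delta$.
\end{definition}

We first determine what Definition~\ref{def:ood} gives by itself. Put
\[
\kappa(w)=\sum_{t=1}^k w_t+k\,w_0+\sum_{1\le s<t\le k}\min\{w_s,w_t\}.
\]

\begin{theorem}[Definition~\ref{def:ood} implies Definition~\ref{def:cil}, with exact
multiplier $\kappa$]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(i)] The cascade of $h_1,\dots,h_k$ in order of decreasing weight has expected
excess risk at most $\kappa(w)\epsilon_m$. In any fixed order, its expected excess risk
is at most $k\epsilon_m$.
\item[(ii)] Let $k=T$, let $w_1,\dots,w_T>0$, and let
$0<\epsilon\le(T+w_0/\min_{t\ge1}w_t)^{-1}$. For all $n$ and $\zeta>0$, there is a
finite realizable problem with disjoint supports that has a proper OOD learner with
$\sup_m\epsilon_m\le\epsilon$, and on which every algorithm with $n$ samples per task has
$\E\,\cE_w\ge(1-\zeta)\kappa(w)\epsilon$ for some instance.
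\end{enumerate}
\end{theorem}

See Appendix~\ref{app:exact}. In the closed world,
$\kappa(w)\le\sum_t t\,w_t\le\kappa_0(\pi)$. Moreover $\kappa(w)\le(k+1)/2$ there,
whereas $\kappa_0(\pi)\ge1/\pi_1$ is unbounded even for two tasks.

In the open world, with samples counted per task, part (ii) shows that \eqref{eq:old}
needs a correction for skewed weights. If $\pi_t\propto2^{-t}$ and all $\alpha_t=1/2$,
then $\kappa_0<2$ but $\kappa\ge(T+1)/2$. The risk decomposition in \cite{kim2023}
charges an OOD point attached to task $i$ only to heads $1,\dots,i$, although later heads
can also accept it. The qualitative conclusion of that paper, and its value $T$ for equal
weights, remain valid by part (i).

Part (ii) also shows that an assumption is needed to escape the linear loss.

\begin{definition}[Hereditary OOD Learnability]\label{def:her}
An OOD learner is \emph{hereditary} if the second inequality in \eqref{eq:ood} also holds
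with $D_s$ replaced by $D_s(\,\cdot\mid x\in E)$, for every measurable $E$ of positive
$D_s$-probability. The training distributions are unchanged.
\end{definition}

If the family of admissible OOD distributions is closed under conditioning, every learner
for that family is hereditary. No change to the learner is required.

\begin{definition}[Saturation]\label{def:sat}
An OOD learner is \emph{saturated} if at least one of the following holds.
\textbf{(i)} In every instance, $\opt_t$ is the Bayes risk of $D_t$ for all $t\ge1$.
\textbf{(ii)} The learner is proper and $\cH$ is closed under $\triangleright$.
\end{definition}

Condition (i) allows arbitrary label noise. Condition (ii) also allows misspecification,
as when $\cH$ consists of all classifiers on top of a frozen feature extractor.

The \emph{$(L,r)$-vote} runs $\A$ independently $L$ times, with $m$ samples per task in
each run. Its head $g_t$ rejects $x$ if fewer than $r$ of the $L$ heads of task $t$
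accept $x$. Otherwise it returns the label given by the first of them that accepts. The
classifier at stage $k$ is $\hat h_k=g_1\triangleright\dots\triangleright g_k$. Write
\[
F(a)=\Prob\{\mathrm{Bin}(L,a)\ge r\},\qquad \Delta(L,r)=\max_{0\le a\le1}\,(a-F(a)).
\]

\begin{theorem}[Definition~\ref{def:her} implies Definition~\ref{def:cil}, without the
linear loss]\label{thm:main}
Let $\A$ be hereditary, let $\epsilon_m\le\epsilon\le1$, and let $1\le r\le L$. For every
instance, stage $k$ and weight vector $w$, the $(L,r)$-vote satisfies
\begin{equation}\label{eq:gen}
\E\,\cE_w(\hat h_k)\le\epsilon+\Delta(L,r)+k\binom Lr\epsilon^r .
\end{equation}
If $\A$ is also saturated, then
\begin{equation}\label{eq:sat}
\E\,\cE_w(\hat h_k)\le\frac{L}{L-r+1}\,\epsilon+k\binom Lr\epsilon^r .
\end{equation}
\end{theorem}

For a saturated learner, two runs already improve $T\epsilon$ to $2\epsilon+T\epsilon^2$.
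More runs remove $T$ from the error.

\begin{corollary}\label{cor:main}
Let $\A$ be hereditary and let $\epsilon_m\le\epsilon$.
\begin{enumerate}
\item[(i)] Suppose that $\A$ is saturated and $0<\epsilon\le1/16$. With
$r=\lceil2\ln(T/\epsilon)/\ln(1/\epsilon)\rceil$ and $L=2r-1$, the expected excess risk
is at most $3\epsilon$.
\item[(ii)] Let $r\ge1$, $0<d\le1/2$ and $\epsilon\le d\,T^{-1/r}/9$. With
$L=\lceil2r\,d^{-1+1/r}\rceil$, the expected excess risk is at most $3d$, whether or not
$\A$ is saturated.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. By (i), a constant number of runs
suffices for any number of tasks polynomial in $1/\epsilon$. By (ii) with
$r=\lceil\ln T\rceil$, any fixed accuracy needs only $O(\ln T)$ samples per task. So the
excess risk can be made to vanish whenever $\ln T=o(n)$, however slowly $\epsilon_m$
decays.

To state optimality, fix $\beta\ge1$ and the rate $\epsilon_m=m^{-1/\beta}$. Let
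$N_{\rm all}(\delta,T)$ be the least $n$ such that every $T$-task problem with an OOD
learner of this rate can be $\delta$-learned with $n$ samples per task. The CIL algorithm
may depend on the problem and may store all its data. Define $N_{\rm her}$ in the same
way for hereditary learners, and $N_{\rm sat}$ for hereditary saturated learners.

\begin{theorem}[Optimal sample overhead]\label{thm:minimax}
Let $T\ge2$, $0<\delta\le1/100$ and $u=\delta T^\beta$. With positive constants depending
only on $\beta$,
\begin{align}
N_{\rm all}(\delta,T)&=\Theta\big((T/\delta)^\beta\big),\label{eq:Nall}\\
N_{\rm sat}(\delta,T)&=\Theta\Big(\delta^{-\beta}
   \Big(1+\frac{\ln T}{\ln(1/\delta)}\Big)\Big),\label{eq:Nsat}\\
c\,\delta^{-\beta-1}\min\Big\{u,\frac{\ln^2(e+u)}{\ln T}\Big\}
\le N_{\rm her}(\delta,T)&\le C\,\delta^{-\beta-1}\ln(1+u).\label{eq:Nher}
\end{align}
The cascade and the vote attain the upper bounds. The lower bounds hold for finite
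problems with disjoint supports and proper OOD learners, and those in \eqref{eq:Nall} and
\eqref{eq:Nsat} hold for realizable problems. If $T\ge\delta^{-3}$, all three lower
bounds also hold in the closed world with equal weights.
\end{theorem}

See Appendices~\ref{app:planted} and~\ref{app:minimax}. The two sides of \eqref{eq:Nher}
always agree up to a factor $O(\ln T)$. They agree up to constants if $u\le1/\ln T$, or
if $u\ge T^{c'}$ for a fixed $c'>0$.

For example, let $\beta=2$ and let $T$ be a large fixed power of $n$. Up to logarithms,
the optimal excess risk is then $n^{-1/2}$ with heredity and saturation, and $n^{-1/3}$
with heredity alone. Without heredity it does not tend to zero. Since the lower bounds
allow joint training, replay cannot improve any of these worst-case rates.

\section{Proposed Method}\label{sec:method}

The vote uses the OOD learner as a black box. It has three steps.

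\medskip\noindent
\textbf{1) Training the Heads.} When task $t$ arrives, split its data into $L$ blocks of
size $m$ and give block $\ell$ to run $\ell$ of $\A$. Each run has its own state and
randomness. Freeze the $L$ resulting heads. No examples are kept beyond those that $\A$
itself keeps.

\medskip\noindent
\textbf{2) Voting within a Task.} Task $t$ claims a test point if at least $r$ of its
heads accept it. Only acceptance is put to a vote. The label is copied from one accepting
head, which preserves the conditional law of the label. The analysis relies on this to
compare with $\opt_t$ itself rather than with a multiple of it.

\medskip\noindent
\textbf{3) Predicting across Tasks.} Return the label of the first task that claims the
point, or $\bot$ if there is none. The guarantee holds for every fixed order of the
tasks, and the weights $w$ need not be known.

\medskip
If $h_t$ depends only on the data of task $t$, the horizon $T$ need not be known either.
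In Corollary~\ref{cor:main}(i), let task $t$ use $t(t+1)$ in place of $T$. The proof
treats each $g_t$ separately and bounds its false acceptance rate by
$\epsilon/(t(t+1))$. These rates sum to at most $\epsilon$. The excess risk is thus at
most $3\epsilon$ at every stage of an infinite sequence, with
$O(1+\ln t/\ln(1/\epsilon))$ heads for task $t$.

\section{Conclusion}

The reduction from CIL to OOD detection does not need realizability. Its dependence on
the number of tasks is governed by the form of the OOD guarantee. A guarantee on average
costs a linear factor in error, whose exact value is $\kappa(w)$. A guarantee that
survives conditioning supports exponentially many tasks. For saturated learners, voting
achieves this with the optimal number of samples.

\appendix
\section{Proof}

Every lower bound below is proved on average over a random instance, and therefore holds
for some fixed instance. An algorithm may ignore samples, so a lower bound for $n$
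samples also applies to fewer.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{(i)} A cascade errs on a point of task $t$ only if $h_t$ errs or an earlier head
accepts. It errs on a point of $D_0$ only if some head accepts. Also
$\inf_{\cH}\R_w\ge\sum_{t\ge1}w_t\opt_t$. If task $t$ has position $j_t$ in the cascade,
\eqref{eq:ood} therefore bounds the expected excess risk by
\[
\Big(k\,w_0+\sum_{t=1}^k j_t\,w_t\Big)\epsilon_m\le k\epsilon_m .
\]
In order of decreasing weight, $\sum_t(j_t-1)w_t=\sum_{1\le s<t\le k}\min\{w_s,w_t\}$, so
the bracket equals $\kappa(w)$.

\medskip\noindent
\textbf{(ii)} \emph{The problem.} Let $J$ be a large integer. Give each task $J$ labels,
one of which is its default. The space $\cX$ is the disjoint union of the following
parts.
\begin{itemize}
\item For each $0\le s<t\le T$ there is a \emph{pair block} of $J$ rows with two points
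each. In every row, an independent fair coin assigns one point to $s$ and the other to
$t$. The distribution $D_s$ spreads mass $\epsilon$ uniformly over its $J$ points. The
distribution $D_t$ does the same, with mass $\epsilon$ if $s\ge1$ and mass
$\epsilon w_0/w_t$ if $s=0$. If $w_0=0$, the blocks with $s=0$ are omitted.
\item Each task has a \emph{label block} of $J$ points of mass $\epsilon/J$ each. Their
labels are independent and uniform in $Y_t$.
\item Each $D_s$ puts its remaining mass on a private point.
\end{itemize}
The bound on $\epsilon$ makes the remaining masses nonnegative. Outside its label block,
a task uses its default label. The instances are the outcomes of the coins and labels,
and $\cH$ contains all maps. The supports are disjoint, so the problem is realizable.

\emph{The OOD learner.} Head $t$ accepts its private point and its label block. It also
accepts each point of a pair block involving $t$, unless its sample contains the other
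point of that row. It rejects everything else. On an accepted point it predicts the
observed label if there is one, and the default otherwise. Its expected risk on $D_t$ is
at most $\epsilon(1-\epsilon/J)^m$. Its expected false acceptance rate is
$\epsilon(1-\epsilon/J)^m$ on another task. On $D_0$ that rate is
$\epsilon(1-\epsilon w_0/(w_tJ))^m$ if $w_0>0$, and zero otherwise. All these quantities
are at most $\epsilon$ and tend to zero.

\emph{The lower bound.} Given training data that miss a row, the coin of that row is
still fair. Any prediction at one of its points is wrong for at least one of the two
possible owners. The two points together thus contribute expected risk at least
$\epsilon\min\{w_s,w_t\}/J$ if $s\ge1$, and at least $\epsilon w_0/J$ if $s=0$. An unseen
point of the label block of $t$ contributes at least $(1-1/J)\epsilon w_t/J$. As
$J\to\infty$ with $n$ fixed, each row and each such point is missed with probability
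$1-o(1)$, uniformly. The contributions sum to $(1-o(1))\kappa(w)\epsilon$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an instance and a task $t$. With probabilities taken over one run of $\A$, let
\[
a(x)=\Prob\{h_t(x)\ne\bot\},\qquad
q(x,y)=\Prob\{h_t(x)=y\mid h_t(x)\ne\bot\}\quad(y\in Y_t),
\]
where $q=0$ if $a(x)=0$.

\emph{False acceptance.} Let $s\ne t$ and $E=\{x:a(x)>\epsilon\}$. If $E$ had positive
$D_s$-probability, Fubini's theorem would give an expected false acceptance rate above
$\epsilon$ on $D_s(\,\cdot\mid x\in E)$. This contradicts heredity, so $a\le\epsilon$
holds $D_s$-almost everywhere. The runs are independent, so $g_t$ accepts $x$ with
probability $F(a(x))$. A union bound over sets of $r$ runs gives
\[
\E\,D_s\{g_t(x)\ne\bot\}\le\binom Lr\epsilon^r .
\]
The cascade argument of Appendix~\ref{app:exact} now yields
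\begin{equation}\label{eq:decomp}
\E\,\cE_w(\hat h_k)\le\sum_{t=1}^k w_t\big(\E\,\R_t(g_t)-\opt_t\big)
+k\binom Lr\epsilon^r .
\end{equation}

\emph{Risk on the task itself.} Fix $(x,y)$ and condition on the set of runs that accept
$x$. The first of them predicts $y$ with probability $q(x,y)$. Writing $\E_t$ for the
expectation over $(x,y)\sim D_t$, we obtain
\begin{equation}\label{eq:acc}
1-\E\,\R_t(g_t)=\E_t[qF(a)],\qquad
\E_t[qa]=1-\E\,\R_t(h_t)\ge1-\opt_t-\epsilon .
\end{equation}
Since $0\le q\le1$ and $\Delta(L,r)\ge0$, we have $qF(a)\ge qa-\Delta(L,r)$. Together
with \eqref{eq:decomp} and \eqref{eq:acc}, this proves \eqref{eq:gen}.

\emph{The saturated case.} We claim that
\begin{equation}\label{eq:key}
\E_t[q]\le1-\opt_t .
\end{equation}
Under Definition~\ref{def:sat}(i), this holds because $q(x,\cdot)$ is a subprobability
vector on $Y_t$, so $\E_t[q]$ is at most the Bayes accuracy. Under
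Definition~\ref{def:sat}(ii), the cascade of $j$ independent copies of $h_t$ lies in
$\cH$, so its accuracy is at most $1-\opt_t$. Its expected accuracy is
$\E_t[q(1-(1-a)^j)]$, which increases to $\E_t[q]$ as $j\to\infty$. This proves
\eqref{eq:key}.

Put $\theta=L/(L-r+1)\ge1$. Markov's inequality for the number of rejections gives
$1-F(a)\le\theta(1-a)$. By \eqref{eq:acc} and \eqref{eq:key},
\[
\E_t[qF(a)]\ge\theta\,\E_t[qa]-(\theta-1)\E_t[q]\ge1-\opt_t-\theta\epsilon .
\]
Substituting into \eqref{eq:decomp} proves \eqref{eq:sat}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
\textbf{(i)} Here $L/(L-r+1)\le2$, and
$\binom Lr\epsilon^r\le(4\epsilon)^r\le\epsilon^{r/2}\le\epsilon/T$. Apply
\eqref{eq:sat}.

\textbf{(ii)} Since $L\le3r\,d^{-1+1/r}$,
\[
T\binom Lr\epsilon^r\le T(eL\epsilon/r)^r\le d\,(e/3)^r\le d .
\]
Also $\epsilon\le d$. By \eqref{eq:gen}, it remains to show that $\Delta(L,r)\le d$.

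If the mean of a binomial variable is an integer, it is a median \cite{kaas1980}. Hence
$F(r/L)\ge1/2$. Retaining each success independently with probability $z\in[0,1]$ shows
that $F(za)\ge z^rF(a)$. Therefore
\[
F(d)\ge\tfrac12\min\{1,(Ld/r)^r\}\ge\tfrac12\min\{1,2^rd\}\ge d .
\]
Next we use the Moore--Shannon inequality, whose proof here is one line. For
$V\sim\mathrm{Bin}(L,a)$ and $0<a<1$,
\[
a(1-a)F'(a)=\mathrm{Cov}(V,\mathbf 1_{V\ge r})
=F(1-F)\big(\E[V\mid V\ge r]-\E[V\mid V<r]\big)\ge F(1-F).
\]
Thus $\ln\frac{F(a)}{1-F(a)}-\ln\frac a{1-a}$ is nondecreasing, and $F(a)\ge a$ for all
$a\ge d$. For $a<d$ we have $a-F(a)\le d$.
\end{proof}

\subsection{Planted features}\label{app:planted}

The lower bounds for hereditary learners share one construction. Each task has
informative coordinates hidden among many irrelevant ones. It finds them essentially only
through occasional hints in its sample.

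Fix $\gamma\in(0,1/2]$, a rational $p\in(0,1]$, and a nonempty finite set $\mathcal I$ of
\emph{scales}. Scale $i$ has a rational \emph{null rate} $\eta_i\in[0,p)$ and a
\emph{hint probability} $\rho_i$, with $\sum_i\rho_i\le1/2$. Choose $M$ so that $pM$ and
all $\eta_iM$ are integers. The set of \emph{features} is
$\Phi=[T]\times\mathcal I\times[M]$, and the features $(t,i,\cdot)$ form a \emph{group}.
For $J>|\Phi|$, the space $\cX$ consists of the cube $\{0,1\}^J$, one \emph{anchor} per
task, and the \emph{hints} $(t,i,j)\in[T]\times\mathcal I\times[J]$. Let $Y_t=\{t\}$.

An instance is indexed by an injection $\sigma:\Phi\to[J]$. For $0\le s\le T$, define a
distribution $V_s$ on the cube as follows. Independently for each group, the coordinates
$\sigma(t,i,\cdot)$ form a uniformly random vector with exactly $pM$ ones if $s=t$, and
exactly $\eta_iM$ ones otherwise. All other coordinates are independent
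$\mathrm{Bernoulli}(p/2)$ \emph{fillers}. The marginal of $D_0$ is $V_0$. A point of task
$t$ is
\begin{itemize}
\item a draw from $V_t$, with probability $\gamma$;
\item the hint $(t,i,\sigma(t,i,\ell))$ with $\ell$ uniform in $[M]$, with probability
$\rho_i$ for each $i$;
\item the anchor of $t$, otherwise.
\end{itemize}
The supports of $D_0,\dots,D_T$ are disjoint, because the numbers of ones in the groups
identify $s$.

We compare this problem with a testing problem. Let $\mu$ and $\nu$ be laws of a symbol
that is blank with probability $1-\sum_i\rho_i$ and has the form $(i,z)$ with probability
$\rho_i$. Given $i$, the bit $z$ is $\mathrm{Bernoulli}(p)$ under $\mu$ and
$\mathrm{Bernoulli}(\eta_i)$ under $\nu$. Let $\Lambda\in[0,\infty]$ be the likelihood
ratio of $\mu^n$ to $\nu^n$, and put $\tau(K)=\mu^n\{\Lambda>K\}$.

\begin{lemma}\label{lem:planted}
Fix $T$, $n$, $\gamma$, $p$, the scales, and $K,\zeta>0$. For suitable $M$ and $J$, and a
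uniformly random $\sigma$, the output $\hat h$ of every algorithm with $n$ samples per
task satisfies
\begin{align}
\E\,\R_w(\hat h)&\ge\tfrac\gamma2\,(1-\tau(K)-\zeta)
&&\text{if } K=T/\gamma,\ w_0=\tfrac12,\ w_t=\tfrac1{2T};\label{eq:open}\\
\E\,\R_w(\hat h)&\ge\gamma\,(1-K/T-\tau(K)-\zeta)
&&\text{if } w_0=0,\ w_t=\tfrac1T.\label{eq:closed}
\end{align}
\end{lemma}

\begin{proof}
Let $Z=(Z_1,\dots,Z_T)$ consist of independent strings of $n$ symbols. Under $Q_0$, all
strings have law $\nu^n$. Under $Q_t$, the string $Z_t$ has law $\mu^n$ and the others
have law $\nu^n$. The \emph{view} consists of all training data and a test point
$x\sim V_s$. We show that, up to an arbitrarily small error in total variation, the view
is a randomized function of $Z\sim Q_s$, and that this function does not depend on $s$.

\emph{Step 1: features not named by a hint are invisible.} Arrange the at most $nT+1$
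cube points of the view as the rows of a matrix with $J$ columns. Condition on the types
of the training points, the indices $\ell$ of the hints, the values of all features on
all rows, and the positions of the named features. The unnamed features are then at most
$|\Phi|$ fixed columns, placed at uniformly random distinct positions among independent
filler columns.

Each column value $v$ has filler probability $f_v\ge f:=(p/2)^{nT+1}$. Suppose that a
uniformly chosen one of $J'$ filler columns is overwritten by $v$. The resulting law has
density $C_v/(J'f_v)$ with respect to the filler law, where $C_v$ counts the columns
equal to $v$. This density has mean $1$ and variance at most $1/(J'f)$, so the total
variation distance is at most $(J'f)^{-1/2}$. Replace the unnamed features by fillers one
at a time, each time conditioning on the positions of those that remain. The total cost
is at most $|\Phi|\,((J-|\Phi|)f)^{-1/2}$, which tends to zero as $J\to\infty$.

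\emph{Step 2: named features give independent bits.} After Step 1, the view is a fixed
randomized function of the types, the indices $\ell$, and one bit per hint, namely the
value of $x$ on the named feature. This uses the independence of the feature values of
$x$ from those of the training rows. Only the law of these bits depends on $s$.

With probability at least $1-(nT)^2/M$, no feature is named twice. In that case the bits
of a group are at most $n$ draws without replacement from $M$ bits, and different groups
are independent. As $M\to\infty$, their law converges in total variation to that of
independent bits, with mean $p$ for hints of task $s$ and mean $\eta_i$ for the other
hints of scale $i$. In this limiting law, the scales and bits form $Z\sim Q_s$. Given
$Z$, the indices and the remaining types do not depend on $s$. Choosing first $M$ and
then $J$ large proves the assertion about the view.

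\emph{Step 3: change of measure.} Let $A_t$ and $B_t$ be the probabilities that
$\hat h(x)=t$ for $x\sim V_t$ and for $x\sim V_0$, respectively. Every
$[0,1]$-valued function $\varphi$ of $Z$ satisfies
$\E_{Q_t}\varphi\le K\,\E_{Q_0}\varphi+\tau(K)$, as we see by splitting on the event
$\Lambda(Z_t)\le K$. If the total variation error is at most $\zeta/(1+K)$, it follows
that
\[
A_t\le KB_t+\tau(K)+\zeta .
\]
Finally, $\E\,\R_t(\hat h)\ge\gamma(1-A_t)$ and $\E\,\R_0(\hat h)=\sum_tB_t\le1$. With
the weights and the value of $K$ in \eqref{eq:open}, the terms $B_t$ cancel. For
\eqref{eq:closed}, use $\sum_tB_t\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\textbf{Upper bounds.} Error $\epsilon$ needs $m=\lceil\epsilon^{-\beta}\rceil$ samples.
Theorem~\ref{thm:exact}(i) with $\epsilon=\delta/T$ gives \eqref{eq:Nall}.
Corollary~\ref{cor:main}(i) with $\epsilon=\delta/3$ gives \eqref{eq:Nsat}.
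Corollary~\ref{cor:main}(ii) with $d=\delta/3$ and $\epsilon=d\,T^{-1/r}/9$ uses
\[
Lm=O\big(r\,\delta^{-1+1/r}\cdot\delta^{-\beta}T^{\beta/r}\big)
=O\big(\delta^{-\beta-1}\,r\,u^{1/r}\big)
\]
samples. For $r=\max\{1,\lceil\ln u\rceil\}$ we have $r\,u^{1/r}=O(\ln(1+u))$, which
gives \eqref{eq:Nher}.

\medskip\noindent
\textbf{Lower bound in \eqref{eq:Nall}.} Let $n\ge1$. Use the problem of
Appendix~\ref{app:exact} in the closed world, with equal weights and without label
blocks. Take
\[
\epsilon=\min\{n^{-1/\beta}/4,\ 1/T\},\qquad J=\lceil4n\epsilon\rceil\le2n^{1-1/\beta}.
\]
The OOD learner has error at most $\epsilon e^{-m\epsilon/J}$. For $m\le n$ this is at
most $\epsilon\le m^{-1/\beta}$. For $m>n$ it is at most $J/(em)\le m^{-1/\beta}$.

Each row appears in the training data with probability at most $2n\epsilon/J\le1/2$.
Every algorithm therefore has expected risk at least
$\frac12\binom T2\epsilon/T\ge T\epsilon/8$. For this to be at most $\delta<1/8$, we need
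$\epsilon=n^{-1/\beta}/4$ and $n\ge(T/(32\delta))^\beta$.

\medskip\noindent
\textbf{Lower bound in \eqref{eq:Nsat}.} Use planted features with one scale and
\[
\gamma=5\delta,\qquad p=1,\qquad\eta=\tfrac12,\qquad
\rho=2\gamma^\beta\ln(1/\gamma)\le\tfrac12 .
\]
Let $\cH$ contain all maps. The problem is then realizable, and every learner is proper
and saturated.

\emph{The OOD learner.} Put $m_0=\gamma^{-\beta}\ge20$. Outside the cube, head $t$
accepts exactly its own anchor and the hints $(t,\cdot,\cdot)$. If $m\le m_0$, it rejects
the cube. It then has risk $\gamma\le m^{-1/\beta}$ and no false acceptances. If $m>m_0$,
it accepts the cube points that equal $1$ on every coordinate named by a hint in its
sample. Its risk is then zero. A cube point in the support of $D_s$, $s\ne t$, is $0$ on
exactly half of the group of task $t$. So it is accepted with probability
\[
(1-\rho/2)^m\le\exp\Big(-\frac{m\ln m_0}{\beta m_0}\Big)\le m^{-1/\beta},
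\]
because $\ln z/z$ decreases for $z\ge e$. This bound holds at every such point, so the
learner is hereditary.

\emph{The lower bound.} Under $\mu^n$ we have $\log_2\Lambda\sim\mathrm{Bin}(n,\rho)$. By
Markov's inequality, $\tau(K)\le1/2$ whenever $K>1$ and $n\le\log_2K/(2\rho)$. With
$K=T/\gamma$ and $\zeta$ small, \eqref{eq:open} gives expected risk arbitrarily close to
$\gamma/4>\delta$, or larger. Hence
\[
N_{\rm sat}(\delta,T)>\frac{\log_2(T/\gamma)}{4\gamma^\beta\ln(1/\gamma)}
\ge c\,\delta^{-\beta}\Big(1+\frac{\ln T}{\ln(1/\delta)}\Big).
\]
If $T\ge\delta^{-3}$, then \eqref{eq:closed} with $K=T/4$ gives the same order in the
closed world.

\medskip\noindent
\textbf{Lower bound in \eqref{eq:Nher}.} Take $\gamma=1/2$ and a rational
$p\in[10\delta,11\delta]$. Let $\xi$ be a random variable with
$\Prob\{\xi\le z\}=z^\beta$ for $z\in[0,1]$. For a large integer $I$, use the scales
$1,\dots,I,\infty$ with
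\[
\eta_i=p2^{-i},\quad\rho_i=\Prob\{p2^{-i}<\xi\le p2^{1-i}\},\qquad
\eta_\infty=0,\quad\rho_\infty=\Prob\{\xi\le p2^{-I}\}.
\]
The hint probabilities sum to $p^\beta\le1/2$.

\emph{The hypothesis space.} For $j\in[J]$, let $h_{t,j}$ be the head that accepts the
anchor of $t$, the hints $(t,\cdot,\cdot)$, and the cube points with $x_j=1$. Let
$h_{t,\varnothing}$ accept only that anchor and those hints. Let $\cH$ consist of the
cascades of such heads with at most one head per task, including the empty cascade
$\bot$.

Under $V_t$, each coordinate equals $1$ with probability at most $p$. Hence
$\R_t\ge\gamma(1-p)$ on $\cH$. A cascade that uses a feature of scale $\infty$ from every
task attains equality for all $t$ at once, and it has $\R_0=0$. Thus
\begin{equation}\label{eq:bench}
\opt_t=\gamma(1-p),\qquad\inf_{\cH}\R_w=(1-w_0)\gamma(1-p).
\end{equation}

\emph{The OOD learner.} Among the sampled hints of smallest null rate, take the first,
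say $(t,i,j)$, and output $h_{t,j}$. If there is no hint, output $h_{t,\varnothing}$.
This learner is proper.

Couple the $m$ examples with independent copies $\xi_1,\dots,\xi_m$ of $\xi$, so that an
example is a hint of scale $i$ exactly when its copy lies in the interval defining
$\rho_i$. Let $\xi_*$ be their minimum. The chosen null rate is at most $\xi_*$. Given
the scales, the chosen feature is uniform in its group. So each point in the support of
$D_s$, $s\ne t$, is accepted with probability at most $\E\xi_*$. The expected excess risk
on $D_t$ is $\gamma p\,\Prob\{\xi_*>p\}\le\E\xi_*$. Finally,
\[
\E\xi_*\le\int_0^\infty e^{-mz^\beta}\,dz=\Gamma(1+1/\beta)\,m^{-1/\beta}
\le m^{-1/\beta}.
\]
The learner is therefore hereditary, with the required rate for every $m$.

\emph{The likelihood ratio.} Let $K\ge2$, $b=\log_2K$ and $\lambda=2^\beta np^{\beta+1}$.
For finite $i$, a symbol $(i,1)$ multiplies $\Lambda$ by $2^i$, and its probability under
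$\mu$ is $p\rho_i\le p(2p)^\beta2^{-\beta i}$. Blanks and symbols $(i,0)$ multiply
$\Lambda$ by at most $1$. A symbol of scale $\infty$ occurs with probability at most
$n\rho_\infty$.

Suppose that none occurs and that $\Lambda>K$. List the symbols with bit $1$ in order,
until the sum of their scales first exceeds $b$. This gives $j\ge1$ positions and scales
with
\[
i_1+\dots+i_{j-1}\le b<i_1+\dots+i_j .
\]
There are at most $n^j/j!$ choices of positions. There are
$\binom{\lfloor b\rfloor}{j-1}\le b^{j-1}/(j-1)!$ choices of $i_1,\dots,i_{j-1}$. For
each of them, the sum of $2^{-\beta(i_1+\dots+i_j)}$ over $i_j$ is at most $2K^{-\beta}$.
By a union bound,
\begin{equation}\label{eq:tail}
\tau(K)\le n\rho_\infty+2\lambda K^{-\beta}\sum_{j\ge1}\frac{(\lambda b)^{j-1}}{j!\,(j-1)!}
\le n\rho_\infty+2\lambda K^{-\beta}e^{2\sqrt{\lambda b}} .
\end{equation}
The last step uses $\sum_{j\ge0}z^j/(j!)^2\le(\sum_{j\ge0}z^{j/2}/j!)^2$.

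Put $v=pK^\beta$ and suppose that
\begin{equation}\label{eq:cond}
\lambda\le\tfrac1{50}\min\{v,\ \ln^2(e+v)/b\}.
\end{equation}
Then $e^{2\sqrt{\lambda b}}\le\sqrt{e+v}$. Moreover $4\lambda\sqrt{e+v}\le v$. For
$v\le1$, this follows from $\lambda\le v/50$. For $v\ge1$, it follows from $b\ge1$,
$\ln^2(e+v)\le3\sqrt{e+v}$ and $e+v\le4v$. Hence \eqref{eq:tail} gives
$\tau(K)\le p/2+n\rho_\infty$. The last term tends to zero as $I\to\infty$. We choose $I$
first, and then $M$ and $J$ by Lemma~\ref{lem:planted}.

\emph{The lower bound.} Take $K=T/\gamma=2T$. Under \eqref{eq:cond}, equations
\eqref{eq:open} and \eqref{eq:bench} give expected excess risk at least
$\frac14(p/2-n\rho_\infty-\zeta)$. Since $p/8\ge1.25\,\delta$, this exceeds $\delta$ for
large $I$ and small $\zeta$. So $\delta$-learning requires \eqref{eq:cond} to fail. As
$v\ge u$, $b\le3\ln T$ and $p\le11\delta$, this is the lower bound in \eqref{eq:Nher}.

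For the closed world with $T\ge\delta^{-3}$, take $K=pT/4\ge2$. Under \eqref{eq:cond},
equations \eqref{eq:closed} and \eqref{eq:bench} give expected excess risk at least
$\frac12(p/4-n\rho_\infty-\zeta)$, which again exceeds $\delta$. Now
$v\ge p^2T/4\ge T^{1/3}$ and $b\le\log_2T$. Failure of \eqref{eq:cond} thus forces
$n\ge c\,\delta^{-\beta-1}\ln T$, which matches the upper bound. \qed

\section{Limitation}

The two sides of \eqref{eq:Nher} can differ by a factor $O(\ln T)$ near the transition
$\delta T^\beta\approx1$, and we do not close this gap. The risk bounds hold for every
rate $\epsilon_m$, but Theorem~\ref{thm:minimax} proves optimality only for the rates
$m^{-1/\beta}$ with $\beta\ge1$, and only in the worst case over problems.

We use the zero-one loss, while \cite{kim2023} allows other losses under a subadditivity
assumption. In the realizable case, our bounds transfer up to constants to any loss that
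vanishes on correct predictions and otherwise lies between two positive constants.

The vote stores $L$ heads per task, and its output need not lie in $\cH$ unless $\cH$ is
closed under voting. As in \cite{kim2023}, task boundaries are known. We report no
experiments.

\end{document}
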